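# MONOTONIZATION OF SEMIALGEBRAIC FUNCTIONS IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a bounded semialgebraic function on a bounded semialgebraic set defined by monotone constraints. It is proved that if $f$ can be made increasing by adding some bounded increasing function, then the added function can be taken semialgebraic. This happens exactly when $f$ has no obstruction of one explicit, logarithmic kind. The same holds in every polynomially bounded o-minimal structure. The added function may have to be discontinuous. For semialgebraic data with algebraic coefficients, an algorithm, given without a complexity bound, finds either a monotonization or an obstruction. The main tool is a monotonicity theorem in several variables: every set definable in an o-minimal structure on the real field splits into finitely many parts, such that any two points of one part are joined, within the set, by an arc that is monotone in every coordinate.

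**Keywords** Global optimization, Monotonization, Jordan decomposition, Semialgebraic function, O-minimal structure

**2020 MR Subject Classification** 90C26, 26B30, 14P10, 03C64

## §1. Introduction

This paper concerns the problem

$$\min f(x),\qquad \text{s.t. } g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in X, \tag{1.1}$$

where $X\subset\mathbb R^n$ is a compact box. An equality constraint is counted as two inequalities.

If all the functions in (1.1) are monotone, the methods of monotonic optimization apply (see [14]). Monotonization is meant to bring other problems into this form. Li, Sun, Biswal and Gao [12] did so for a single linear constraint. Wu, Bai and Zhang [15] treated general monotone constraints, replacing $f$ by

$$T(h_1(x),\dots,h_k(x),f(x)), \tag{1.2}$$

where the $h_j$ are steep monotone functions built from the constraints. These constructions need a bound on the derivatives of $f$. Objectives involving roots, fixed charges or optimal value functions often have no such bound, and then monotonization may or may not be possible. On the unit square, $\sqrt{|x_1+x_2-1|}$ can be monotonized, while $\sqrt{|x_1-x_2|}$ cannot. Which objectives can be monotonized, and can the transformation be found?

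An abstract answer goes back to Arzelà [1]. For $f:S\to\mathbb R$, let

$$V(f;S)=\sup\Big\{\sum_{j=1}^k|f(x^j)-f(x^{j-1})|\ :\ k\ge 1,\ x^0\le\dots\le x^k \text{ in } S\Big\}. \tag{1.3}$$

Then $f$ is a difference of bounded increasing functions if and only if it is bounded and $V(f;S)<\infty$. But (1.3) ranges over chains of unbounded length, so it provides neither a finite test nor a finitely described transformation. Even for semialgebraic $f$, the variation need not depend semialgebraically on the box (Example 3.1).

We answer both questions for bounded semialgebraic functions on bounded semialgebraic sets defined by monotone constraints. No continuity is assumed. Theorem 3.2 shows that if any transformation (1.2) monotonizes $f$, with bounded monotone $h_j$ and a $C^1$ function $T$ having positive last partial derivative, then $f+h$ is increasing for a bounded increasing *semialgebraic* $h$. Thus Jordan's decomposition theorem holds within the semialgebraic functions of several variables. The theorem also identifies the only obstruction: a semialgebraic family of increasing arcs along which the slope of $f$ in some direction $x_i$ is at least $c/|x_i-t_0|$, over unboundedly many scales. For data with algebraic coefficients, it follows that monotonizability is decidable and that $h$ is computable. Theorem 3.2 also holds in every polynomially bounded o-minimal structure. Semialgebraic solvability theorems of the same type are known for Lipschitz extension [2] and for continuous solutions of linear equations [9].

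The proof rests on Theorem 2.1, which joins points of a definable set by monotone arcs. Its closest predecessors are the decompositions of Kurdyka [10] and of Kurdyka and Orro [11], on whose parts the inner and outer distances agree up to a factor, which can be taken close to 1. Theorem 2.1 gives exact equality for the $\ell_1$ norm, with one partition for all monotone rescalings of the variables. Basu, Gabrielov and Vorobjov [3, 4] introduced monotone cells and obtained decompositions into them for sets of dimension at most two. Our theorem holds in all dimensions, but asks less of the parts: an arc stays in the set, and may leave the part containing its endpoints.

Section 2 proves the theorem on monotone arcs. Section 3 constructs the monotonization transformation. Section 4 gives the resulting equivalent monotone programming problem.

## §2. Monotone Arcs

We write $a\le b$ if $a_i\le b_i$ for all $i$, and $a\ll b$ if $a_i<b_i$ for all $i$. The unit vectors are $e_1,\dots,e_n$.

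**Definition 2.1.** A function $h$ is *increasing* on $S$ if $h(a)\le h(b)$ whenever $a\le b$ in $S$. It is *monotone* if $h$ or $-h$ is increasing. A set $S$ is *order-convex* if $a,b\in S$ and $a\le x\le b$ imply $x\in S$.

Every subset of a box defined by monotone equalities and inequalities is order-convex.

**Assumption 2.1.** An o-minimal structure on the real field is fixed, and *definable* means definable in it with parameters.

The reader may take "definable" to mean "semialgebraic". We use $C^1$ cell decomposition, dimension theory, uniform finiteness, definable choice and curve selection, all of which hold in families (see [7, 8]).

**Definition 2.2.** An *arc* is a continuous definable map $[0,1]\to\mathbb R^n$. It is *increasing* if all its coordinates are nondecreasing. A *coloring* is a definable map with finitely many values.

**Theorem 2.1.** *Suppose that $(A_s)$ is a definable family of subsets of $\mathbb R^n$. Then there is a coloring of $\{(s,x):x\in A_s\}$ such that any two points $a\le b$ of $A_s$ with the same color are joined by an increasing arc in $A_s$. The arc can be chosen definably in $(s,a,b)$.*

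**Proof.** Applying $t\mapsto t/(1+|t|)$ to each coordinate, we may assume that the sets are bounded. Let $d=\max_s\dim A_s$, and use induction on $n+d$. If $d\le0$, the sets have boundedly many points, which we color by lexicographic rank. Let $d\ge1$. We suppress $s$, since every partition, bound and choice below is uniform and definable in $s$.

*Step 1. A reduction.* Apply the induction hypothesis to the slices $\{x\in A:x_i=c\}$, regarded as subsets of $\mathbb R^{n-1}$ with the extra parameter $c$. Doing so for each $i$ partitions $A$ into finitely many sets $B$ with the following property. If $a\le b$ lie in $B$ and have a coordinate in common, then an increasing arc in $A$ joins them.

It now suffices to color each $B$ so that

$$\text{if } a\ll b \text{ have the same color, some increasing arc in } B \text{ leads from } a \text{ out of } \{x:x\ll b\}. \tag{2.1}$$

Indeed, the first point $a'$ of this arc outside $\{x\ll b\}$ satisfies $a'\le b$ and has a coordinate in common with $b$. Hence $a'$ can be joined to $b$.

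Property (2.1) may be established separately on the parts of a finite partition of $B$. On parts of dimension less than $d$ it holds by induction. We may therefore assume that $B$ is a $C^1$ cell of dimension $d$. We may also assume that the supports of the nonnegative vectors in $T_xB$, and those in $(T_xB)^\perp$, do not depend on $x$.

The following remark is used twice. Suppose that $v$ has minimal support among the nonzero nonnegative vectors of a linear space $W$. Then every $w\in W$ supported within the support of $v$ is a multiple of $v$. Otherwise some $v+\lambda w$ would be nonzero and nonnegative, with smaller support.

*Step 2. The case where $T_xB$ contains a nonzero vector $v\ge0$.* Take $v$ with minimal support $I$. By the remark and the constant rank theorem, the set
$$\{x\in B:x_j=a_j\text{ for all }j\notin I\}$$
is a one-dimensional manifold, closed in $B$, with a nonnegative tangent direction at each point. Let $\Gamma_a$ be the half of its component that starts at $a$ in this direction. It is a bounded increasing curve. Its limit is not in $B$, because otherwise the curve would continue.

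Put $z(x)=\operatorname{dist}(x,\overline B\setminus B)$. Cells are locally closed, so $z>0$ on $B$, and $z\to0$ along $\Gamma_a$. For small $r>0$, let $\gamma_a(r)$ be the first point of $\Gamma_a$ where $z=r$.

All but finitely many of the sets $B\cap\{z=r\}$ have dimension less than $d$. Color the family of these sets by induction. The color of $\gamma_a(r)$ is constant for all sufficiently small $r$, and we assign this color to $a$.

Let $a\ll b$ have the same color. If $\Gamma_a$ leaves $\{x\ll b\}$, then (2.1) holds. Otherwise, for small $r$,
$$\gamma_a(r)\ll b\le\gamma_b(r),$$
and the two outer points have the same color in $B\cap\{z=r\}$. Follow $\Gamma_a$ to $\gamma_a(r)$, and then an increasing arc to $\gamma_b(r)$. This gives (2.1).

*Step 3. The case where $T_xB$ contains no nonzero nonnegative vector.* By separation, $(T_xB)^\perp$ contains such a vector. Take one with minimal support $I$, and let $\pi$ be the projection onto $\mathbb R^I$. By the remark, $\pi(T_xB)$ is a hyperplane with a strictly positive normal. Thus $\pi$ has constant rank $|I|-1\le d$ on $B$.

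Decompose $\pi(B)$ into $C^1$ cells. The preimages of the cells of dimension less than $|I|-1$ have dimension less than $d$. For each remaining cell, let $B'$ be the interior in $B$ of its preimage. The rest of that preimage again has dimension less than $d$. The map $\pi$ is a submersion from $B'$ to the cell, so $H=\pi(B')$ is a locally closed $C^1$ hypersurface of $\mathbb R^I$ with strictly positive normals. In particular, $H$ contains no nonconstant increasing arc.

We claim that chains $y^0\ll y^1\ll\cdots$ in $H$ have bounded length. Granting this, color $x\in B'$ by the length of the longest such chain ending at $\pi(x)$, as in [13]. Points $a\ll b$ then have different colors, so (2.1) holds.

To prove the claim, let $Z=\overline H\setminus H$. By induction, the level sets of $\operatorname{dist}(\cdot,Z)$ on $H$ that have dimension less than $\dim H$ can be colored with some number $N_1$ of colors. None of them contains a chain of $N_1+1$ distinct points. By curve selection, an open box meeting $Z$ meets the level set of every sufficiently small positive level. Hence, among open boxes each of which lies entirely below the next, at most $N_1$ meet $Z$. If $Z$ is empty, take $N_1=0$. Also, every line with a strictly positive direction is transversal to $H$, and so meets $H$ in at most $N_2$ points, for some $N_2$.

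A chain of $(N_1+1)(N_2+2)+1$ points determines $N_1+1$ successive open boxes, each containing $N_2+1$ points of the chain. One of these boxes, $W$, misses $Z$, so $H\cap W$ is closed in $W$. Choose a $C^1$ curve in $W$ with strictly positive derivative that passes through these $N_2+1$ points and has both endpoints outside $H$.

Deform this curve linearly into the segment joining its endpoints. Every intermediate curve lies in $W$, is transversal to $H$, and has the same endpoints. The number of intersections with $H$ is therefore constant. It is at least $N_2+1$ at the start and at most $N_2$ at the end. This contradiction proves the claim and the theorem. ∎

**Corollary 2.1.** *Suppose that $\varphi_1,\dots,\varphi_k$ are definable real functions on a definable set $A\subset\mathbb R^n$. Then $A$ has a finite definable partition such that any two points of one part are joined by an arc in $A$ along which all the coordinates and all the $\varphi_j$ are continuous and monotone. The arcs depend definably on their endpoints. For a definable family of data, the number of parts is bounded.*

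**Proof.** Apply Theorem 2.1 to the graph of $(\varphi_1,\dots,\varphi_k)$ under each of the $2^{n+k}$ changes of signs of the coordinates. Take the common refinement of the colorings. ∎

The arc from $a$ to $b$ in this corollary has $\ell_1$ length exactly $\|a-b\|_1$, and it is increasing if $a\le b$. Another consequence is that piecewise monotonization is always possible.

**Corollary 2.2.** *Suppose that $f$ is a definable function on $A\subset\mathbb R^n$. Then $A$ has a finite definable partition such that, on each part, $f$ is increasing after the signs of some variables are reversed.*

**Proof.** By induction on the dimension, split $A$ into cells on each of which $f$ is a $C^1$ function of the free coordinates of the cell, with partial derivatives of constant sign. Reverse the variables whose derivatives are negative. Then $f$ is nondecreasing along every increasing arc in the cell, and Theorem 2.1 applies. ∎

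## §3. Monotonization Transformation

**Assumption 3.1.** The structure is polynomially bounded: every definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$.

This holds for the semialgebraic and for the globally subanalytic sets (see [8]). We keep this assumption from now on. It has two immediate consequences.

**(P1)** If $\Phi:(0,1/4]\to(0,\infty)$ is definable and monotone, then $\mu^M\le\Phi(\mu)\le\mu^{-M}$ for some positive integer $M$.

**(P2)** A definable nondecreasing function on $[1,\infty)$ that is $O(\log t)$ as $t\to\infty$ is bounded. Otherwise its inverse would grow exponentially.

Let $p$ be an ultrafilter of definable subsets of a definable set in $\mathbb R^n$. A statement holds *on $p$* if it holds on some member of $p$. For nonnegative definable functions, write $u\prec v$ if, for every positive integer $N$, we have $u\le v^N$ on $p$.

**(P3)** There are no definable functions $u_0,\dots,u_{n+1}$, positive on $p$, with $u_0\le1/4$ on $p$ and $u_{n+1}\prec\dots\prec u_1\prec u_0$.

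In the semialgebraic case, $u_1,\dots,u_{n+1}$ would satisfy a nonzero polynomial equation. Among its monomials, take the one whose exponents, read from $u_{n+1}$ down to $u_1$, are lexicographically least. The ratio of every other monomial to this one tends to zero along $p$, which is impossible. In general, (P3) follows from the Wilkie inequality [6]: the value group of the natural valuation on the field of definable germs at $p$ has dimension at most $n$ over the field of exponents. The values of $u_1,\dots,u_{n+1}$ would be linearly independent.

Fix an index $i$ and write $t(x)=x_i$. Let $D\subset\mathbb R^n$ be bounded and definable, and let $\rho:D\to[0,\infty]$ be definable.

**Definition 3.1.** A *logarithmic obstruction* for $\rho$ in direction $i$ consists of a constant $c>0$ and a definable family of increasing arcs $\gamma_s$ in $D$ and numbers $t_s$, such that

$$t\ne t_s\ \text{ and }\ \rho\ge\frac{c}{|t-t_s|}\ \text{ on }\gamma_s,\qquad \sup_s\frac{\max_{\gamma_s}|t-t_s|}{\min_{\gamma_s}|t-t_s|}=\infty. \tag{3.1}$$

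**Definition 3.2.** A definable set $A\subset D$ is *dominated* if there is a bounded definable increasing function $h$ on $\mathbb R^n$ such that, on every line parallel to $e_i$, we have $\partial h/\partial x_i\ge\rho$ at all but finitely many points of $A$. A *clock* is a definable function $\tau:\mathbb R^n\to\mathbb R$ such that $\tau-t$ is increasing.

A clock is increasing and satisfies $\tau(x+\delta e_i)\ge\tau(x)+\delta$ for $\delta\ge0$.

**Lemma 3.1.** *Let $A\subset D$, and the real functions $u,v,\ell$ on $A$, be definable.*

(i) *Suppose that $u(a)\le v(b)$ whenever $a\le b$ in $A$. Then $w(x)=\sup\{u(a):a\in A,\ a\le x\}$ is a definable increasing function from $\mathbb R^n$ to $[-\infty,\infty]$, and $u\le w\le v$ on $A$.*

(ii) *Suppose that $t(b)-t(a)\le\ell(a)+\ell(b)$ whenever $a\le b$ in $A$. Then there is a clock $\tau$ with $|\tau|\le\ell$ on $A$.*

**Proof.** Part (i) is immediate. In (ii), taking $a=b$ shows that $\ell\ge0$. Apply (i) with $u=-t-\ell$ and $v=-t+\ell$. If $|t|\le R$ on $D$, then $w\le R$, and we can take $\tau=t+\max\{w,-R\}$. ∎

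**Theorem 3.1.** *Suppose that*

(i) *$D$ is bounded and definable, and $\rho:D\to(0,\infty)$ is definable;*

(ii) *$\rho$ has no logarithmic obstruction in direction $i$.*

*Then $D$ is dominated.*

**Proof.** Definable subsets and finite unions of dominated sets are dominated. So if $D$ is not dominated, there is an ultrafilter $p$ of definable subsets of $D$ with no dominated member. We derive a contradiction. In each use of Corollary 2.1 in Steps 1–3, we select the part that belongs to $p$.

*Step 1. The choice of a clock.* Apply Corollary 2.1 to $D$ and $\rho$. For $a\le b$ in the selected part, there is an increasing arc from $a$ to $b$ on which $\rho\ge\lambda:=\min\{\rho(a),\rho(b)\}$. With $t_0=t(a)-1/\lambda$, we have $\rho\ge1/(t-t_0)$ on this arc, and the ratio in (3.1) equals $1+\lambda(t(b)-t(a))$. By (ii), there is a constant $C$ such that
$$t(b)-t(a)\le C/\rho(a)+C/\rho(b)$$
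for all these pairs. Lemma 3.1(ii) gives a clock with $\rho|\tau|\le C$ on $p$. Multiplying $\rho$ by a constant, we may assume that $C=1/4$.

No clock vanishes on $p$. Indeed, its zero set in $D$ meets each line parallel to $e_i$ at most once, and is therefore dominated. By (P3), we can choose the clock $\tau$ so that $\omega=\rho|\tau|$ satisfies $0<\omega\le1/4$ on $p$, and

$$\text{no clock }\tau'\text{ satisfies }\rho|\tau'|\prec\omega. \tag{3.2}$$

The reflection $x\mapsto-x$ preserves obstructions and domination, and turns $\tau$ into the clock $-\tau(-x)$. Hence we may assume that $\tau>0$ on $p$.

Fix $A_0\in p$ on which $\tau>0$ and $\omega\le1/4$. For $a,b\in A_0$, write $a\to b$ if
$$a\le b\quad\text{and}\quad \tfrac12\le\omega(a)/\omega(b)\le2 .$$

*Step 2. Moves that shrink the clock.* Let $A\in p$ with $A\subset A_0$, and let $N$ be a positive integer. We claim that, for all $b$ in some member of $p$,

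$$\text{there is } a\in A \text{ with } a\to b \text{ and } \tau(a)\le\omega(b)^N\tau(b). \tag{3.3}$$

Otherwise the set $B$ of points $b\in A$ at which (3.3) fails belongs to $p$. Apply Corollary 2.1 to $B$ and $\omega$, and let $B'$ be the selected part.

Suppose that $a\le b$ lie in $B'$ and that $\omega(a),\omega(b)\ge\mu$. The arc joining them can be cut into at most $1+\log_2(1/\mu)$ subarcs, on each of which $\omega$ varies by a factor of at most 2. On each subarc, $\tau$ grows by a factor of at most $\mu^{-N}$. Hence the supremum of $\tau(b)/\tau(a)$ over these pairs is finite for every $\mu$. It is definable and monotone in $\mu$, so (P1) gives $M$ such that
$$\tau(b)/\tau(a)\le\big(\omega(a)\omega(b)\big)^{-M}\qquad\text{for all } a\le b \text{ in } B'.$$

Apply Lemma 3.1(i) on $B'$ with $u=\omega^M/\tau$ and $v=\omega^{-M}/\tau$. Define
$$U=\max\{w,0\}\cdot\max\{\tau,0\},\qquad h=\chi(U),\qquad \chi(y)=\frac{4My^{1/M}}{1+y^{1/M}},$$
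where $\infty\cdot0=0$ and $\chi(\infty)=4M$. Then $h$ is bounded, definable and increasing on $\mathbb R^n$.

For $x\in B'$ we have $\omega(x)\le U(x)^{1/M}\le1/\omega(x)$, and $U(x+\delta e_i)\ge U(x)+\delta w(x)$ for $\delta>0$. Wherever the derivative exists on $B'$, it follows that
$$\frac{\partial h}{\partial x_i}\ge\chi'(U)\,w=\frac{4U^{1/M}}{(1+U^{1/M})^2}\cdot\frac1\tau\ge\frac{\omega}{\tau}=\rho .$$
So $B'$ is dominated, contrary to the choice of $p$. This proves (3.3).

*Step 3. Moves that advance $t$.* Let $A\in p$ with $A\subset A_0$, and let $r:A\to[0,\infty)$ be definable. We claim that there is $N$ such that, for all $b$ in some member of $p$,

$$\text{there is } a\in A \text{ with } a\to b,\quad r(a)\le2r(b),\quad t(b)-t(a)\ge\omega(b)^N\tau(b). \tag{3.4}$$

After shrinking $A$, either $r>0$ on $A$ or $r=0$ on $A$. In the second case replace $r$ by 1. For $b\in A$, put
$$\ell(b)=\sup\{t(b)-t(a)\ :\ a\in A,\ a\to b,\ \tfrac12\le r(a)/r(b)\le2\}.$$
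If the claim fails, then $\ell/\tau\prec\omega$.

Apply Corollary 2.1 to $A$ and $\omega,r,\ell$, and let $A'$ be the selected part. For $a\le b$ in $A'$, let $Q(a,b)$ be the largest of $\omega(a)/\omega(b)$, $r(a)/r(b)$ and their reciprocals. Cut the arc from $a$ to $b$ into subarcs on which $\omega$ and $r$ vary by factors of at most 2. Since $\ell$ is monotone along the arc, we get
$$t(b)-t(a)\le\big(1+2\log_2Q(a,b)\big)\max\{\ell(a),\ell(b)\}.$$

Let $\Psi(Q)$ be the least nonnegative constant for which $t(b)-t(a)\le\Psi(Q)\max\{\ell(a),\ell(b)\}$ holds for all such pairs with $Q(a,b)\le Q$. This function is definable, nondecreasing and $O(\log Q)$. By (P2), it is bounded by a constant $C$. Lemma 3.1(ii) now gives a clock $\tau'$ with $|\tau'|\le C\ell$ on $A'$. Then $\rho|\tau'|\le C\omega\ell/\tau\prec\omega$, contrary to (3.2). This proves (3.4).

*Step 4. Alternating the two moves.* A *$(j,\mu,\eta)$-ladder* is a chain $b^0\le\dots\le b^j$ in $A_0$ such that $\omega\ge\mu$ at all its points and
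$$t(b^l)-t(b^{l-1})\ge\mu\,\tau(b^l),\qquad \tau(b^{l-1})\le\eta\,\tau(b^l),\qquad l=1,\dots,j .$$
We show that for every $j$ there is a positive integer $N_j$ such that

$$r_j(b):=\inf\{\eta>0:\ \text{some }(j,\omega(b)^{N_j},\eta)\text{-ladder ends at }b\}\quad\text{satisfies}\quad r_j\prec\omega. \tag{3.5}$$

Here $\inf\emptyset=\infty$. For $j=0$, take $N_0=1$, so that $r_0=0$. Assume (3.5) for $j$, and put
$$r(a)=\inf_{a'\to a}\max\{\tau(a')/\tau(a),\ r_j(a')\}.$$
Apply (3.3) to the set $\{x\in A_0:r_j(x)\le\omega(x)^N\}$. It gives $r\le(2\omega)^N\le\omega^{N/2}$ on $p$. Since $N$ is arbitrary, $r\prec\omega$.

Next apply (3.4) to $r$ on the set where it is finite, and call the resulting exponent $N'$. Let $a\to b$ be as in (3.4), and let $\eta>2r(b)$. Then $r(a)<\eta$, so there is $a'\to a$ with
$$r_j(a')<\eta,\qquad \tau(a')\le\eta\tau(a)\le\eta\tau(b).$$
Moreover,
$$\omega(a')\ge\omega(b)/4\ge\omega(b)^2,\qquad t(b)-t(a')\ge\omega(b)^{N'}\tau(b).$$
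Append $b$ to a $(j,\omega(a')^{N_j},\eta)$-ladder ending at $a'$. With $N_{j+1}=\max\{2N_j,N'\}$, the result is a $(j+1,\omega(b)^{N_{j+1}},\eta)$-ladder. Thus $r_{j+1}\le2r$ on $p$, and (3.5) holds for $j+1$.

*Step 5. The obstruction.* Apply Corollary 2.1 to $A_0$ and the functions $\omega$ and $t-\mu\tau$, with $\mu$ as a parameter. Let $k$ bound the number of parts for all $\mu$.

Let $E(\mu)$ be the infimum of those $\eta$ for which a $(k,\mu,\eta)$-ladder exists. Suppose that $E(\mu)>0$ for all $\mu\in(0,1/4]$. Then (P1), applied to $\min\{E,1\}$, gives $r_k\ge\omega^{MN_k}$ on $A_0$ for some $M$. This contradicts (3.5). Hence $E(\mu)=0$ for some $\mu>0$, which we now fix.

For every $\eta>0$ there is a $(k,\mu,\eta)$-ladder. Two of its $k+1$ points lie in the same part. Call them $a\le b$. They satisfy
$$\omega(a),\omega(b)\ge\mu,\qquad t(b)-t(a)\ge\mu\tau(b),\qquad\tau(a)\le\eta\tau(b).$$
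In particular, $t-\mu\tau$ is larger at $b$ than at $a$. So along the increasing arc from $a$ to $b$ we have $\omega\ge\mu$, and $t-\mu\tau$ is nondecreasing.

Put $t_0=t(a)-\mu\tau(a)$. On the arc we have $t-t_0\ge\mu\tau>0$, and therefore
$$\rho=\frac\omega\tau\ge\frac{\mu^2}{t-t_0},\qquad \frac{t(b)-t_0}{t(a)-t_0}\ge\frac{\tau(b)}{\tau(a)}\ge\frac1\eta .$$
The arcs and the numbers $t_0$ depend definably on $(a,b)$. They form a logarithmic obstruction with $c=\mu^2$, contrary to (ii). ∎

For $f:S\to\mathbb R$ and $x\in S$, define the slopes

$$\rho_i(x)=\limsup_{\delta\to0,\ x+\delta e_i\in S}\frac{|f(x+\delta e_i)-f(x)|}{|\delta|}\in[0,\infty],\qquad i=1,\dots,n .$$

We put $\rho_i(x)=0$ if $x$ is isolated in $S\cap(x+\mathbb Re_i)$. The following is our main result.

**Theorem 3.2.** *Suppose that*

(i) *Assumption 3.1 holds;*

(ii) *$S\subset\mathbb R^n$ is bounded, definable and order-convex;*

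(iii) *$f:S\to\mathbb R$ is bounded and definable.*

*Then the following statements are equivalent.*

(a) *There is a bounded definable increasing function $h$ on $\mathbb R^n$ such that $h+f$ and $h-f$ are increasing on $S$.*

(b) *Some function (1.2) is monotone on $S$. Here the $h_j$ are bounded monotone functions on $S$, and $T$ is a $C^1$ function with positive last partial derivative on a compact box containing the range of $(h_1,\dots,h_k,f)$. Neither $T$ nor the $h_j$ need be definable.*

(c) *$V(f;S)<\infty$.*

(d) *For each $i$, the slope $\rho_i$ has no logarithmic obstruction in direction $i$.*

**Proof.** (a)⇒(b). Take $k=1$, $h_1=h$ and $T(z)=z_1+z_2$.

(b)⇒(c). Let $\phi$ denote the function (1.2). On the box, the last partial derivative of $T$ is at least some $\alpha>0$, and the others are at most some $\beta$ in absolute value. Hence
$$\alpha|f(b)-f(a)|\le|\phi(b)-\phi(a)|+\beta\sum_j|h_j(b)-h_j(a)|.$$
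Along a chain, each term on the right telescopes.

(c)⇒(d). Let $\gamma_s$ be an arc of an obstruction for $\rho_i$, and let $L$ be the interior of its range of $t$. For each $\theta\in L$, choose a point $x(\theta)$ of the arc where $t=\theta$. There are arbitrarily short segments in $S$, parallel to $e_i$ and with one end at $x(\theta)$, between whose ends $f$ changes by at least
$$\frac c2\int_I\frac{dt}{|t-t_s|}.$$
Here $I$ is the range of $t$ on the segment. The closed intervals $I$ form a Vitali cover of $L$.

Since the arc is increasing, the ends of finitely many such segments with disjoint intervals form a chain in $S$. Vitali's covering theorem therefore gives
$$V(f;S)\ge\frac c2\int_L\frac{dt}{|t-t_s|}.$$
By (3.1), the right-hand side is unbounded in $s$.

(d)⇒(a). Fix $i$. By Theorem 3.1, the set $\{0<\rho_i<\infty\}$ is dominated. Let $h^{(i)}$ be a function as in Definition 3.2.

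Let $J=\{\rho_i=\infty\}$. The coordinate $t$ is constant on every increasing arc in $J$. Otherwise that one arc, with $t_s$ tending from below to its initial value of $t$, would be an obstruction. By Theorem 2.1, $J$ splits into finitely many parts, in each of which comparable points have the same value of $t$. By Lemma 3.1(ii) with $\ell=0$, each part lies in the zero set of a clock $\tau$.

For each of these clocks, add $2\sup|f|\cdot\operatorname{sgn}\tau$ to $h^{(i)}$. In direction $e_i$, the new function jumps by at least $2\sup|f|$ on both sides of every point of $J$. Put $h=\sum_ih^{(i)}$.

A line parallel to $e_i$ meets $S$ in an interval. Outside a finite subset of this interval, $f$ and all the $h^{(j)}$ are differentiable along the line, and $\partial h/\partial x_i\ge|\partial f/\partial x_i|$. At an exceptional point, the one-sided limits of $f$ exist. If one of them differs from the value of $f$, then the point lies in $J$, and the jump of $h$ is at least as large as that of $f$. So $h\pm f$ are nondecreasing on the interval.

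Finally, by order-convexity, any $a\le b$ in $S$ are joined within $S$ by increasing segments parallel to the axes. This proves (a). ∎

**Corollary 3.1.** *There is an algorithm with the following input and output. The input is a bounded semialgebraic function $f$ on a bounded order-convex semialgebraic set $S$, both described with real algebraic coefficients. The algorithm decides whether $f$ can be monotonized in the sense of Theorem 3.2(b). It returns either a semialgebraic function $h$ as in (a), or a semialgebraic logarithmic obstruction.*

**Proof.** Enumerate all semialgebraic descriptions with undetermined coefficients. For each of them, the assertion that some coefficients make it a function as in (a) is a first-order sentence about the real field. So is the assertion that some coefficients make it an obstruction for some $\rho_i$. Such sentences are decidable, and real algebraic witnesses can be computed (see [5]). By Theorem 3.2, exactly one of the two searches succeeds. ∎

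**Example 3.1.** On $[0,1]^2$, let $\sigma=x_1+x_2$ and
$$f=\min\{|x_1-x_2|/\sigma^\alpha,\ \sigma\},\qquad f(0)=0,$$
where $\alpha\in(0,1]$ is rational. This function is continuous, and its slopes are $O(\sigma^{-\alpha})$. For $\alpha<1$, it is monotonized by a multiple of $\sigma^{1-\alpha}$. For $\alpha=1$, we have $\rho_1(t,t)=1/(2t)$, so the diagonal gives an obstruction. In that case $V(f;[\delta,1]^2)$ has order $\log(1/\delta)$, and is not semialgebraic in $\delta$.

**Example 3.2.** Continuity of $f$ does not give a continuous $h$. On $[-1,1]^3$, let $r^2=x_1^2+x_2^2$ and
$$f=\frac{\max\{0,\min\{2x_1+x_2,\,-x_1-2x_2\}\}}{r^2}\,\min\{|x_1-x_3|,\,r^2\},$$
with $f=0$ where $r=0$. This function is continuous. It vanishes outside the sector $x_1/2<-x_2<2x_1$, and its slopes are $O(1/r)$.

Comparable points of the sector have values of $r$ within a fixed factor of each other. Also, $\rho_3$ vanishes unless $|x_3|=O(r)$. Hence the variation along any increasing staircase is bounded by a constant, and Theorem 3.2 applies.

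On the other hand, $\rho_3\ge2/(13\delta)$ on the arc $(t,-\delta,t)$, $\delta\le t\le3\delta/2$. By the Vitali argument above, the variation of $f$ on arbitrarily small boxes about the origin is bounded below by a positive constant. So if $h$ and $h+f$ are increasing, then $h$ is discontinuous at the origin.

## §4. Equivalence

We return to problem (1.1). Let $K$ be the set of indices $i$ for which $g_i$ is monotone on $X$, and let
$$S=\{x\in X:g_i(x)\le0,\ i\in K\}.$$
This set is order-convex. Combining Theorem 3.2 with Tuy's device of one extra variable [14] gives a monotone problem whose data lie in the same structure as the original data.

**Theorem 4.1.** *Suppose that*

(i) *Assumption 3.1 holds, and $f,g_1,\dots,g_m$ are bounded and definable on $X$;*

(ii) *on $S$, the slopes of $f$ and of the $g_i$, $i\notin K$, have no logarithmic obstruction.*

*Then there are bounded definable increasing functions $h$, $F$ and $G_i$ $(i\notin K)$ on $\mathbb R^n$ such that the global minimizers of the monotone programming problem*

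$$\begin{aligned}\min\ \ &F(x)+z,\\ \text{s.t.}\ \ &g_i(x)\le0\ \ (i\in K),\qquad G_i(x)+z\le0\ \ (i\notin K),\\ &h(x)+z\ge0,\qquad x\in X,\qquad |z|\le\sup|h|\end{aligned} \tag{4.1}$$

*are exactly the points $(x^*,-h(x^*))$, where $x^*$ is a global minimizer of (1.1).*

**Proof.** Let $h$ be the sum of the functions that Theorem 3.2 gives for $f$ and for the $g_i$, $i\notin K$. Then $f+h$ and $g_i+h$ are increasing on $S$. Extend them to increasing functions $F$ and $G_i$ on $\mathbb R^n$ by Lemma 3.1(i), truncating from below to keep them bounded.

Let $(x,z)$ be feasible for (4.1), and put $y=h(x)+z\ge0$. Then $x\in S$ and $g_i(x)\le-y\le0$ for $i\notin K$. So $x$ is feasible for (1.1), and the objective value of $(x,z)$ is $f(x)+y$. Conversely, if $x$ is feasible for (1.1), then $(x,-h(x))$ is feasible for (4.1), with objective value $f(x)$. The conclusion follows. ∎

Two questions remain open. The first is to bound the degree of $h$ and the running time in Corollary 3.1. The second is whether $h$ can be taken both continuous and semialgebraic whenever some continuous $h$ exists.
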